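# Best Possible Eigenvalue Sum Bounds and an Inversion-Free Iteration for Discrete Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete algebraic Riccati equation $X=A^TX(I+RX)^{-1}A+Q$ with $R,Q\succeq0$. Suppose that $\|A\|_2<1$ or that $R$ is nonsingular. We determine the exact maximum of the sum of the $k$ largest eigenvalues of the maximal solution, over all equations in which the singular values of $A$ and the eigenvalues of $R$ and $Q$ are prescribed. This maximum is the value of a second-order cone program of size $O(n^2)$. It replaces the upper bounds of Dai and Bai by bounds that cannot be improved in terms of these data, and it yields sharper closed-form bounds. For stabilizable and detectable equations we also give a monotone fixed-point iteration that uses no matrix inversion and keeps the convergence factor bound of their modified iteration.

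*Mathematics subject classification:* 15A24, 15A42, 65F30, 93B40.

*Key words:* Discrete algebraic Riccati equation, Eigenvalue bound, Majorization, Horn's problem, Inversion-free iteration.

## 1. Introduction

The subject of this paper is the *discrete algebraic Riccati equation* (**DARE**)
$$X=A^TXA-A^TXB(G+B^TXB)^{-1}B^TXA+C^TC,$$
with real coefficients, $A\in\mathbf R^{n\times n}$ and $G\succ0$. Put $R=BG^{-1}B^T$ and $Q=C^TC$. For $X\succeq0$ the equation becomes
$$X=\mathcal F(X):=A^T\mathcal Y(X)A+Q,\qquad \mathcal Y(X):=X(I+RX)^{-1}.\tag{1.1}$$
If $(A,B)$ is stabilizable and $(A,C)$ is detectable, then (1.1) has exactly one solution $X_\star\succeq0$, and $(I+RX_\star)^{-1}A$ is stable [15]. The eigenvalues of $X_\star$ measure the optimal cost in linear-quadratic control and the steady-state error in Kalman filtering.

A classical problem is to bound these eigenvalues in terms of the *spectral data*
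$$\sigma_1\ge\dots\ge\sigma_n\ge0,\qquad 0\le r_1\le\dots\le r_n,\qquad q_1\ge\dots\ge q_n\ge0,$$
which are the singular values of $A$, the eigenvalues of $R$ and the eigenvalues of $Q$. Note that the $r_i$ increase. Early eigenvalue bounds are due to Garloff [7] and Komaroff [12], among others; see the survey [14].

Dai and Bai [4, Theorem 2.2] treated singular $R$. Let $\nu=n-\operatorname{rank}(R)$ and $\sigma_1<1$. Their theorem states that
$$\sum_{i=1}^k\lambda_i(X_\star)\le\begin{cases}\dfrac{q_1+\dots+q_k}{1-\sigma_1^2},&k\le\nu,\\[3mm] \dfrac{k\big(\Theta+\sqrt{\Theta^2+4r_{\nu+1}\eta/k}\big)}{2r_{\nu+1}},&k>\nu,\end{cases}\tag{1.2}$$
where
$$\Theta=\sigma_1^2+q_1r_{\nu+1}-1,\qquad \eta=\sum_{i=1}^kq_i+\frac{r_{\nu+1}\sigma_1^2}{(1-\sigma_1^2)^2}\min\Big\{\nu q_1^2,\Big(\sum_{i=1}^\nu q_i\Big)^2\Big\}.$$
A second line of work gives matrix bounds built from the entries of the coefficients [5, 16, 21]. Such bounds use more than the spectral data, and in general they are not comparable with those considered here.

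Concerning computation, Komaroff [13] studied the iteration $X_{k+1}=\mathcal F(X_k)$. For $Q\succ0$, Dai and Bai [4, Theorem 4.1] removed one of the two inversions in its symmetric form, and they asked for a monotone variant with no inversion at all. Zhan [20] had given such an iteration for a different matrix equation. The recent actor-critic iteration of Na and Lee [18] needs no inversion in its steps. Its analysis assumes $Q\succ0$ and a stabilizing initial gain, and its rate depends on the step sizes.

This paper has three aims.

- The first and main aim is to find the best possible form of (1.2). Assuming $\sigma_1<1$ or $r_1>0$, we determine the exact maximum of each partial sum, and of each unitarily invariant norm, of the maximal solution for given spectral data (Theorem 2.1). To our knowledge this maximum was not known. For $Q\succ0$ we also show that the assumption cannot be dropped (Theorem 2.2).
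- The second is to derive explicit bounds under the same assumption. One of them is a closed formula that never exceeds (1.2).
- The third is to give a monotone inversion-free iteration for all stabilizable and detectable equations, with $Q$ allowed to be singular (Theorem 4.1).

Sections 2, 3 and 4 treat these aims in order. Section 5 contains examples, and Section 6 contains concluding remarks.

## 2. Best Possible Upper Bounds for Eigenvalues

Let $\mathbf S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle S,T\rangle=\operatorname{tr}(ST)$. We write $\lambda(S)=(\lambda_1(S),\dots,\lambda_n(S))$ for the eigenvalues in nonincreasing order. An *ordered eigenbasis* of $S$ is an orthonormal basis $(u_i)$ with $Su_i=\lambda_i(S)u_i$. The $j$th largest entry of a vector $a$ is $a_{[j]}$, and $\rho(\cdot)$ is the spectral radius.

For $X\succ0$ we have $\mathcal Y(X)=(X^{-1}+R)^{-1}$. By continuity, $\mathcal Y$ and $\mathcal F$ preserve the order $\succeq$ on positive semidefinite matrices, and $0\preceq\mathcal Y(X)\preceq X$.

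Fix the spectral data, and let $\mathcal D$ be the set of all real triples $(A,R,Q)$ having these data. Define the nondecreasing concave functions
$$f_i(\xi)=\frac{\sigma_i^2\xi}{1+r_i\xi},\qquad \xi\ge0,\quad i=1,\dots,n.$$
Our basic assumption is
$$\sigma_1<1\quad\text{or}\quad r_1>0.\tag{H}$$

We begin with two known results.

**Lemma 2.1.** ([2]) *Let $S,T\in\mathbf S^n$, and let $V$ range over the $n\times k$ matrices with $V^TV=I$.*

(i) *If $S\succeq T$, then $\lambda_i(S)\ge\lambda_i(T)$ for all $i$.*

(ii) *The maximum (minimum) of $\operatorname{tr}(V^TSV)$ is the sum of the $k$ largest (smallest) eigenvalues of $S$.*

(iii) *If $S\succ0$, the maximum (minimum) of $\det(V^TSV)$ is the product of the $k$ largest (smallest) eigenvalues of $S$.*

(iv) *If $S\succeq0$, then $\prod_{i\le k}\lambda_i(A^TSA)\le\prod_{i\le k}\sigma_i^2\lambda_i(S)$.*

(v) *For each set $\mathcal I$ of $k$ indices, $\sum_{i\in\mathcal I}\big(\lambda_i(S+T)-\lambda_i(S)\big)\le\sum_{i\le k}\lambda_i(T)$.*

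The next lemma is the solution of Horn's problem by Klyachko [9] and Knutson and Tao [10, 11]. See [19] for this formulation and [6, Theorem 3] for the real case.

**Lemma 2.2.** *Let $z,q,x\in\mathbf R^n$ be nonincreasing. There are $Z,Q\in\mathbf S^n$ with $\lambda(Z)=z$, $\lambda(Q)=q$ and $\lambda(Z+Q)=x$ if and only if there are real numbers $h_{i,j}$, $0\le j\le i\le n$, such that*
$$h_{i,0}=\sum_{l\le i}z_l,\qquad h_{n,j}=\sum_{l\le n}z_l+\sum_{l\le j}q_l,\qquad h_{i,i}=\sum_{l\le i}x_l,$$
*and each of the following holds whenever its four terms are defined:*
$$\begin{aligned}h_{i,j}+h_{i+1,j+1}&\ge h_{i+1,j}+h_{i,j+1},\\ h_{i,j}+h_{i+1,j}&\ge h_{i,j-1}+h_{i+1,j+1},\\ h_{i,j}+h_{i,j+1}&\ge h_{i-1,j}+h_{i+1,j+1}.\end{aligned}$$

In particular,
$$\mathcal H=\{(\lambda(Z),\lambda(Z+Q)):\ Z\succeq0,\ \lambda(Q)=q\}$$
is a closed convex polyhedron. Our bounds are expressed through the set
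$$\mathcal K=\{x:\ (z,x)\in\mathcal H\text{ for some }z\text{ with }z_i\le f_i(x_i),\ i=1,\dots,n\}.\tag{2.1}$$

**Lemma 2.3.** *Assume* (H). *Then $\mathcal K$ is nonempty, convex and compact. For each triple in $\mathcal D$, the DARE* (1.1) *has a solution $X_\star\succeq0$ such that $0\preceq X\preceq\mathcal F(X)$ implies $X\preceq X_\star$.*

*Proof.* Put $\gamma=q_1/(1-\sigma_1^2)$ if $\sigma_1<1$, and $\gamma=q_1+\sigma_1^2/r_1$ otherwise. Then $f_1(\gamma)+q_1\le\gamma$, and
$$0\le\xi\le f_1(\xi)+q_1\quad\Longrightarrow\quad\xi\le\gamma.\tag{2.2}$$
The pairs $(z,x)$ in (2.1) form a closed convex set containing $(0,q)$. This set is bounded by (2.2), because $x_1\le z_1+q_1\le f_1(x_1)+q_1$. The first assertion follows.

Next, $\mathcal F(\xi I)\preceq(f_1(\xi)+q_1)I$ for $\xi\ge0$. Hence the iterates $\mathcal F^j(\gamma I)$ decrease to a solution $X_\star\succeq0$. If $0\preceq X\preceq\mathcal F(X)$, then $X\preceq\mathcal F(\lambda_1(X)I)$, and (2.2) gives $X\preceq\gamma I$. By induction, $X\preceq\mathcal F^j(\gamma I)$ for all $j$. □

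Under (H), $X_\star$ always denotes this *maximal solution*. It agrees with the solution of Section 1 whenever the equation is stabilizable and detectable. Under (H) every triple in $\mathcal D$ is stabilizable, and every triple is also detectable if $\sigma_1<1$ or $q_n>0$.

**Lemma 2.4.** *Let $(A,R,Q)\in\mathcal D$ and $1\le k\le n$. For $X\succeq0$,*
$$\prod_{i\le k}\lambda_i\big(A^T\mathcal Y(X)A\big)\le\prod_{i\le k}f_i(\lambda_i(X)).\tag{2.3}$$
*For $X\succ0$ and any orthonormal basis $(u_i)$,*
$$\prod_{i\le k}\frac{\sigma_i^2}{u_i^TX^{-1}u_i+r_i}\le\prod_{i\le k}f_i(\lambda_i(X)).\tag{2.4}$$

*Proof.* By continuity we may assume $X\succ0$. Put $y_i=\lambda_i(\mathcal Y(X))$ and $b_i=1/\lambda_i(X)+r_i$. Applying Lemma 2.1(ii) to $X^{-1}+R$ gives $\sum_{i\le j}(b_i-1/y_i)\le0$ for all $j$. The $y_i$ are positive and nonincreasing, so summation by parts yields
$$\sum_{i\le k}\log(b_iy_i)\le\sum_{i\le k}y_i(b_i-1/y_i)\le0.$$
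Thus $\prod_{i\le k}y_i\le\prod_{i\le k}b_i^{-1}$, and Lemma 2.1(iv) gives (2.3).

Now use the same inequality with $R=\sum_ir_iu_iu_i^T$, and let $V=(u_1,\dots,u_k)$. By Lemma 2.1(iii) and Hadamard's inequality,
$$\prod_{i\le k}b_i\le\prod_{i\le k}y_i^{-1}\le\det\big(V^T(X^{-1}+R)V\big)\le\prod_{i\le k}(u_i^TX^{-1}u_i+r_i).$$
This proves (2.4). □

Inequality (2.3) controls only products of eigenvalues, whereas (2.1) restricts each eigenvalue separately. The next lemma closes this gap and is the main step of the paper. Its third step adapts the usual derivation of second-order Fritz John conditions (cf. [1]) to multiple eigenvalues.

**Lemma 2.5.** *Let $\sigma_1>\dots>\sigma_n>0$, $r_1>0$, $Q\succ0$ and $w_1\ge\dots\ge w_n>0$. The function $J(W)=\sum_iw_i\lambda_i(W+Q)$ attains its maximum on*
$$\Omega=\Big\{W\succeq0:\ \prod_{i\le k}\lambda_i(W)\le\prod_{i\le k}f_i(\lambda_i(W+Q)),\ k=1,\dots,n\Big\},$$
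*and every maximizer $Z$ satisfies $\lambda_i(Z)=f_i(\lambda_i(Z+Q))$ for all $i$.*

*Proof.* The set $\Omega$ is closed and contains $0$. It is bounded because $\lambda_1(W)\le\sigma_1^2/r_1$ on $\Omega$. So a maximizer $Z$ exists. Put
$$X=Z+Q,\qquad z=\lambda(Z),\qquad x=\lambda(X),\qquad t_i=\frac1{1+r_ix_i}\in(0,1),$$
and fix an ordered eigenbasis $(v_i)$ of $Z$. Let $\mathcal A$ be the set of $k$ for which the $k$th constraint is an equality at $Z$. It suffices to show that $\mathcal A=\{1,\dots,n\}$. Suppose instead that $|\mathcal A|<n$, and put $\mathcal A_0=\mathcal A\cup\{0\}$.

*Step 1: positivity and gaps.* Suppose that $z_j$ is the first zero entry of $z$, and replace $Z$ by $Z+\varepsilon v_jv_j^T$ with $\varepsilon>0$ small. The right sides of the constraints are positive and do not decrease. The left sides are unchanged for $k<j$ and are $O(\varepsilon)$ for $k\ge j$. So the new matrix lies in $\Omega$, while $J$ increases by at least $w_n\varepsilon$. This is impossible, and hence $Z\succ0$.

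If $k\in\mathcal A$ and $k<n$, comparison with the neighbouring constraints gives
$$z_k\ge f_k(x_k)>f_{k+1}(x_{k+1})\ge z_{k+1}.\tag{2.5}$$
Therefore, for each $k\in\mathcal A$, the function $W\mapsto\sum_{i\le k}\log\lambda_i(W)$ is smooth near $Z$. Its gradient at $Z$ is $\sum_{i\le k}z_i^{-1}v_iv_i^T$.

*Step 2: smooth minorants.* For $W$ near $Z$, define
$$g_0(W)=J(W)-J(Z),\qquad g_k(W)=\sum_{i\le k}\big(\log f_i(\lambda_i(W+Q))-\log\lambda_i(W)\big),\quad k\in\mathcal A.$$
All these functions vanish at $Z$. For an orthonormal basis $U=(u_i)$, define
$$g_0^U(W)=\sum_iw_iu_i^T(W+Q)u_i-J(Z),$$
$$g_k^U(W)=\sum_{i\le k}\Big(\log\frac{\sigma_i^2}{u_i^T(W+Q)^{-1}u_i+r_i}-\log\lambda_i(W)\Big),\quad k\in\mathcal A.$$
These functions are jointly smooth in $(U,W)$. By Lemma 2.1(ii) and (2.4), we have $g_k^U(W)\le g_k(W)$ for $k\in\mathcal A_0$. Equality holds if $U$ is an ordered eigenbasis of $W+Q$.

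When $U$ is an ordered eigenbasis of $X$, the gradients of the $g_k^U$ at $Z$ are
$$\Gamma_0^U=\sum_iw_iu_iu_i^T,\qquad\Gamma_k^U=\sum_{i\le k}\Big(\frac{t_i}{x_i}u_iu_i^T-\frac1{z_i}v_iv_i^T\Big).\tag{2.6}$$

*Step 3: multipliers.* For $\delta\in\mathbf R^n$ put
$$Z(\tau)=\sum_jz_je^{\tau\delta_j}v_jv_j^T,\qquad X(\tau)=Z(\tau)+Q.$$
Fix an ordered eigenbasis $U_0$ of $X$. Since $|\mathcal A|<n$, we can choose $\delta\ne0$ such that $\langle\Gamma_k^{U_0},Z'(0)\rangle=0$ for all $k\in\mathcal A$. After changing the sign of $\delta$ if necessary, we also have $\langle\Gamma_0^{U_0},Z'(0)\rangle\ge0$.

By Rellich's theorem [8, Chapter II, §6], the eigenvalues of $X(\tau)$ can be represented by functions $x_i(\tau)$ that are analytic near $0$. We label them so that $x_1(\tau)\ge\dots\ge x_n(\tau)$ on some interval $[0,\tau_0]$. By (2.5), for small $\tau\ge0$,
$$g_0(Z(\tau))=\sum_iw_i\big(x_i(\tau)-x_i\big),\qquad g_k(Z(\tau))=\sum_{i\le k}\big(\log f_i(x_i(\tau))-\log z_i-\tau\delta_i\big).\tag{2.7}$$
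Hence $g_k(Z(\tau))=a_k\tau+b_k\tau^2+O(\tau^3)$ as $\tau\downarrow0$, for $k\in\mathcal A_0$. The inequality $g_k\ge g_k^{U_0}$ and the choice of $\delta$ give $a_k\ge0$.

By compactness, there are $\tau_l\downarrow0$ and ordered eigenbases $U_l$ of $X(\tau_l)$ that converge to an ordered eigenbasis $U=(u_i)$ of $X$. For fixed $E\in\mathbf S^n$ and $k\in\mathcal A_0$,
$$\begin{aligned}g_k(Z(\tau_l)+\tau_l^2E)&\ge g_k^{U_l}(Z(\tau_l)+\tau_l^2E)\\&=g_k(Z(\tau_l))+\tau_l^2\langle\Gamma_k^U,E\rangle+o(\tau_l^2)\\&\ge\tau_l^2\big(b_k+\langle\Gamma_k^U,E\rangle+o(1)\big).\end{aligned}$$
Positive definiteness and the strict constraints persist near $Z$. So, by the maximality of $Z$, no $E$ makes all the numbers $b_k+\langle\Gamma_k^U,E\rangle$, $k\in\mathcal A_0$, positive.

As $E$ varies, these numbers thus fill an affine subspace that misses the open positive orthant. Separating the two sets gives numbers $\kappa_k\ge0$, not all zero, such that
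$$\sum_{k\in\mathcal A_0}\kappa_k\Gamma_k^U=0,\qquad\sum_{k\in\mathcal A_0}\kappa_kb_k\le0.\tag{2.8}$$

*Step 4: ordering of the multipliers.* Put
$$\mu_i=\sum_{k\in\mathcal A,\ k\ge i}\kappa_k,\qquad\pi_i=\kappa_0w_ix_i+t_i\mu_i.$$
Then $\mu_1\ge\dots\ge\mu_n\ge0$. By (2.6) and (2.8),
$$P:=\sum_i\frac{\pi_i}{x_i}u_iu_i^T=\sum_i\frac{\mu_i}{z_i}v_iv_i^T\succeq0.$$
Since $Z\preceq X$, it follows that
$$\sum_i\mu_iv_iv_i^T=P^{1/2}ZP^{1/2}\preceq P^{1/2}XP^{1/2}=\sum_i\pi_iu_iu_i^T.$$
Therefore
$$\mu_j\le\pi_{[j]},\qquad j=1,\dots,n.\tag{2.9}$$
If $\kappa_0=0$, then $\mu_1>0$ and $\pi_i=t_i\mu_i<\mu_1$ for every $i$, contrary to (2.9). So we may normalize $\kappa_0=1$. Then
$$\pi_j=\phi_j(x_j)>0,\qquad\text{where}\quad\phi_j(\xi)=w_j\xi+\frac{\mu_j}{1+r_j\xi}.$$

We prove by downward induction on $j$ that
$$\phi_j'(\xi)\ge0\ \text{ for }\xi\ge x_j,\qquad\pi_i\ge\pi_j\ \text{ for }i<j.\tag{2.10}$$
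Assume (2.10) for all indices larger than $j$; for $j=n$ this assumes nothing. Then $\pi_{j+1},\dots,\pi_n$ are the $n-j$ smallest entries of $\pi$, so $\pi_{[j]}=\min_{i\le j}\pi_i\le\pi_j$. By (2.9),
$$\mu_j\le w_jx_j+t_j\mu_j.$$
Since $1-t_j=r_jx_jt_j$, this says that $r_jt_j\mu_j\le w_j$. For $\xi\ge x_j$ we obtain
$$\phi_j'(\xi)\ge w_j-r_jt_j^2\mu_j\ge0.$$
For $i<j$ we have $w_i\ge w_j$, $\mu_i\ge\mu_j$, $r_i\le r_j$ and $x_i\ge x_j$. Hence
$$\pi_i=\phi_i(x_i)\ge\phi_j(x_i)\ge\phi_j(x_j)=\pi_j.$$
This proves (2.10).

*Step 5: the second variation.* Let $L(\tau)=\sum_{k\in\mathcal A_0}\kappa_kg_k(Z(\tau))$ for small $\tau\ge0$. By (2.7), $L$ differs by an affine function of $\tau$ from
$$\sum_i\big(w_ix_i(\tau)+\mu_i\log f_i(x_i(\tau))\big).$$
With $\ell_i(\tau)=\log x_i(\tau)$, the derivative of this sum is $\sum_i\phi_i(x_i(\tau))\ell_i'(\tau)$. Put $s_k=\ell_1+\dots+\ell_k$ and $\pi_{n+1}=0$. Differentiating again and summing by parts, we get
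$$2\sum_{k\in\mathcal A_0}\kappa_kb_k=L''(0+)=\sum_{i=1}^nx_i\phi_i'(x_i)\ell_i'(0)^2+\sum_{k=1}^n(\pi_k-\pi_{k+1})s_k''(0).\tag{2.11}$$

On $[0,\tau_0]$, Lemma 2.1(iii) gives $s_k(\tau)=\max_V\log\det(V^TX(\tau)V)$. By the Cauchy–Binet formula, each of these determinants has the form
$$\sum_{\mathcal I\subseteq\{1,\dots,n\}}c_{\mathcal I}\exp\Big(\tau\sum_{j\in\mathcal I}\delta_j\Big),\qquad c_{\mathcal I}\ge0.$$
The second derivative of the logarithm of such a sum is a weighted variance of the numbers $\sum_{j\in\mathcal I}\delta_j$. So $s_k$ is a maximum of convex functions on $[0,\tau_0]$, and $s_k''(0)\ge0$.

For $k=n$, the coefficient $c_{\mathcal I}$ is $\prod_{j\in\mathcal I}z_j$ times the complementary principal minor of $Q$ in the basis $(v_j)$. All these coefficients are positive. The exponents are not all equal, since $\delta\neq0$. Hence $s_n''(0)>0$.

By (2.10), every term on the right of (2.11) is nonnegative, and the term $\pi_ns_n''(0)$ is positive. This contradicts (2.8). □

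We can now prove the main result.

**Theorem 2.1.** *Assume* (H), *and let $X_\star$ denote the maximal solution of the DARE* (1.1).

(i) *For each triple in $\mathcal D$ there is $x\in\mathcal K$ such that $\sum_{i\le k}\lambda_i(X_\star)\le\sum_{i\le k}x_i$ for all $k=1,\dots,n$.*

(ii) *For each $x\in\mathcal K$ there is a triple in $\mathcal D$ such that $\lambda_i(X_\star)\ge x_i$ for all $i=1,\dots,n$.*

*Consequently, for each $k$,*
$$\sum_{i=1}^k\lambda_i(X_\star)\le M_k:=\max_{x\in\mathcal K}\sum_{i=1}^kx_i,\tag{2.12}$$
*and equality holds for some triple in $\mathcal D$.*

*Proof.* (i) Fix a triple in $\mathcal D$ and weights $w_1\ge\dots\ge w_n\ge0$. Put $c=\lambda_1(X_\star)$. For $\varepsilon>0$ define perturbed data by
$$(\sigma_i^\varepsilon)^2=(1+\varepsilon c)\sigma_i^2+(n+1-i)\varepsilon,\quad r_i^\varepsilon=r_i+\varepsilon,\quad Q^\varepsilon=Q+\varepsilon I,\quad w_i^\varepsilon=w_i+\varepsilon.$$
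They satisfy the hypotheses of Lemma 2.5. Moreover $f_i^\varepsilon\ge f_i$ on $[0,c]$, because $1+r_i^\varepsilon\xi\le(1+\varepsilon c)(1+r_i\xi)$ there.

By (2.3) and the monotonicity of $f_i^\varepsilon$, the matrix $X_\star-Q=A^T\mathcal Y(X_\star)A$ belongs to the set $\Omega$ of the perturbed data. Lemma 2.5 therefore gives $Z^\varepsilon\succeq0$ such that $x^\varepsilon=\lambda(Z^\varepsilon+Q^\varepsilon)$ satisfies
$$\lambda_i(Z^\varepsilon)=f_i^\varepsilon(x_i^\varepsilon),\qquad\sum_iw_i^\varepsilon x_i^\varepsilon\ge\sum_iw_i\lambda_i(X_\star).$$
We have $x_1^\varepsilon\le f_1^\varepsilon(x_1^\varepsilon)+q_1+\varepsilon$. By (H) and (2.2) for the perturbed data, $Z^\varepsilon$ stays bounded as $\varepsilon\to0$. A limit point yields $x\in\mathcal K$ with
$$\sum_iw_ix_i\ge\sum_iw_i\lambda_i(X_\star).$$

Now take $w_i=\theta_i+\dots+\theta_n$, where $\theta$ is any probability vector. We have shown that
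$$\min_\theta\max_{x\in\mathcal K}\ \sum_{k=1}^n\theta_k\sum_{i\le k}\big(x_i-\lambda_i(X_\star)\big)\ge0.$$
Since $\mathcal K$ is convex and compact, the minimax theorem allows us to interchange the two operations. This gives (i).

(ii) Let $x\in\mathcal K$, with $z$ as in (2.1). There are a matrix $Q$ with $\lambda(Q)=q$ and orthogonal matrices $U,V$ such that
$$Z=V\operatorname{diag}(z_i)V^T,\qquad X=Z+Q=U\operatorname{diag}(x_i)U^T.$$
Set
$$A=U\operatorname{diag}(\sigma_i)V^T,\qquad R=U\operatorname{diag}(r_i)U^T.$$
Then $(A,R,Q)\in\mathcal D$ and $A^T\mathcal Y(X)A=V\operatorname{diag}(f_i(x_i))V^T\succeq Z$. Thus $X\preceq\mathcal F(X)$, and Lemma 2.3 gives $X\preceq X_\star$. □

Ky Fan's dominance theorem [2] and the arithmetic-geometric mean inequality give the following consequence.

**Corollary 2.1.** *Assume* (H). *For every unitarily invariant norm,*
$$\max_{\mathcal D}\|X_\star\|=\max_{x\in\mathcal K}\|\operatorname{diag}(x_i)\|.$$
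*Moreover, $\prod_{i\le k}\lambda_i(X_\star)\le(M_k/k)^k$ for $k=1,\dots,n$.*

We remark that the condition $z_i\le f_i(x_i)$ is linear if $r_i=0$. Otherwise it is the hyperbolic constraint
$$(\sigma_i^2-r_iz_i)(1+r_ix_i)\ge\sigma_i^2.$$
By Lemma 2.2, $M_k$ is therefore the value of a second-order cone program with $O(n^2)$ variables, $O(n^2)$ linear constraints and at most $n$ three-dimensional cones.

It is noted in [4, Section 6] that the condition $\sigma_1<1$ restricts the use of (1.2). For singular $R$ and $Q\succ0$, no bound in terms of the spectral data can avoid it.

**Theorem 2.2.** *Let $\sigma_1\ge1$, $r_1=0$ and $q_n>0$. Let $\mathcal D_s$ be the set of triples in $\mathcal D$ for which $(A,R)$ is stabilizable. If $\mathcal D_s$ is nonempty, then $\lambda_1(X_\star)$ is unbounded on $\mathcal D_s$.*

*Proof.* The set $\mathcal D_s$ is open in $\mathcal D$. Suppose that $X_\star$ is bounded on $\mathcal D_s$. Then (1.1) has a solution $X\succeq Q\succ0$ at each limit point of $\mathcal D_s$. The matrix $A_c=(I+RX)^{-1}A=A-RXA_c$ satisfies
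$$X=A_c^T(X+XRX)A_c+Q,$$
so it is stable by Lyapunov's theorem. Thus $\mathcal D_s$ is also closed, and it contains a connected component of $\mathcal D$.

Every orthogonal matrix can be joined within the orthogonal group to a diagonal matrix of signs. So every component contains a triple $(\operatorname{diag}(\pm\sigma_i),\operatorname{diag}(r_i),\operatorname{diag}(q_i))$. Such a triple is not stabilizable, because $\sigma_1\ge1$ and $r_1=0$. This is a contradiction. □

## 3. Explicit Upper Bounds for Eigenvalues

Write $a_+=\max\{a,0\}$. Theorem 2.1 yields a family of bounds that require no optimization.

**Theorem 3.1.** *Assume* (H). *Let $c_1,\dots,c_k\in[0,1)$, with $c_i\ge\sigma_i$ whenever $r_i=0$. Then, with the convention $0/0=0$,*
$$\sum_{i=1}^k\lambda_i(X_\star)\le M_k\le\sum_{i=1}^k\frac{q_i}{1-c_{[i]}^2}+\sum_{i=1}^k\frac{(\sigma_i-c_i)_+^2}{r_i(1-c_i^2)}.\tag{3.1}$$

*Proof.* For $\xi>0$ and $r_i>0$, the Cauchy–Schwarz inequality gives
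$$\sigma_i^2\le\Big(c_i^2\xi+\frac{(\sigma_i-c_i)_+^2}{r_i}\Big)\Big(\frac1\xi+r_i\Big).$$
Hence $f_i(\xi)\le c_i^2\xi+(\sigma_i-c_i)_+^2/r_i$. This also holds if $\xi=0$ or $r_i=0$. For $(z,x)$ as in (2.1), it follows that
$$x_i\le\frac{x_i-z_i}{1-c_i^2}+\frac{(\sigma_i-c_i)_+^2}{r_i(1-c_i^2)}.$$
Add these inequalities over $i\le k$, taking the indices in order of nonincreasing $c_i$. Lemma 2.1(v) and summation by parts give (3.1). □

For $\sigma<1$ or $r>0$, the maximal solution of the scalar equation $\xi=\sigma^2\xi/(1+r\xi)+q$ is
$$\xi(\sigma,r,q)=\begin{cases}\dfrac{\theta+\sqrt{\theta^2+4rq}}{2r},\quad\theta=\sigma^2+rq-1,&r>0,\\[3mm]\dfrac q{1-\sigma^2},&r=0.\end{cases}$$
If $q>0$, then $c=\sigma/(1+r\xi)$ satisfies $c^2\xi+(\sigma-c)^2/r=\xi-q$. Hence
$$c<1,\qquad\xi=\frac q{1-c^2}+\frac{(\sigma-c)^2}{r(1-c^2)}.\tag{3.2}$$

**Corollary 3.1.** *Assume* (H), *and put $\xi_i=\xi(\sigma_i,r_i,q_i)$. Then $M_k=\xi_1+\dots+\xi_k$ in each of the following cases:*

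(i) *$Q$ is a multiple of $I$;*

(ii) *$q_k>0$, and the numbers $\sigma_i/(1+r_i\xi_i)$, $i=1,\dots,k$, are nonincreasing.*

*Proof.* The matrix $\operatorname{diag}(\xi_i)$ solves the diagonal equation with the given data, so $M_k\ge\sum_{i\le k}\xi_i$. In case (i), each $x\in\mathcal K$ satisfies $x_i=z_i+q_i\le f_i(x_i)+q_i$. Hence $x_i\le\xi_i$ by the scalar case of Lemma 2.3. In case (ii), take $c_i=\sigma_i/(1+r_i\xi_i)$ in (3.1) and use (3.2). □

**Corollary 3.2.** *Assume* (H), *and let $\nu=n-\operatorname{rank}(R)$. For $k\le\nu$, we have $M_k=\sum_{i\le k}q_i/(1-\sigma_i^2)$. For $k>\nu$,*
$$M_k\le\sum_{i=1}^\nu\frac{q_i}{1-\sigma_i^2}+(k-\nu)\,\xi(\sigma_{\nu+1},r_{\nu+1},\bar q),\qquad\bar q=\frac{q_{\nu+1}+\dots+q_k}{k-\nu}.\tag{3.3}$$
*If $\sigma_1<1$, these bounds never exceed those in* (1.2).

*Proof.* Take $c_i=\sigma_i$ for $i\le\min\{k,\nu\}$. For $k\le\nu$, inequality (3.1) and the diagonal equation give the stated value, which is clearly at most that in (1.2).

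For $\nu<i\le k$, take $c_i=c$, where $c$ is the number in (3.2) for the data $(\sigma_{\nu+1},r_{\nu+1},\bar q+\varepsilon)$. Then the $c_i$ are nonincreasing, and $(\sigma_i-c)_+^2/r_i\le(\sigma_{\nu+1}-c)^2/r_{\nu+1}$ for $i>\nu$. Now (3.1) and (3.2) give (3.3) as $\varepsilon\downarrow0$.

For the comparison, replace every $\sigma_i$ in (3.3) by $\sigma_1$. This does not decrease the bound. Write the result as $s=y_1+\dots+y_k$, where $y_i=q_i/(1-\sigma_1^2)$ for $i\le\nu$ and $y_i=\xi(\sigma_1,r_{\nu+1},\bar q)$ otherwise. Multiply the scalar equation for each $y_i$ by $1+r_{\nu+1}y_i$ and add. Since $q_i,\bar q\le q_1$, we obtain
$$\frac{r_{\nu+1}s^2}{k}\le r_{\nu+1}\sum_{i\le k}y_i^2\le\Theta s+\sum_{i\le k}q_i+\sigma_1^2r_{\nu+1}\sum_{i\le\nu}y_i^2\le\Theta s+\eta.$$
Thus $s$ is at most the second expression in (1.2). □

It follows that the product bounds of Corollary 2.1 never exceed those of [4, Theorem 2.3].

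## 4. The Inversion-Free Fixed-Point Iteration

In this section (H) is not needed. Starting from $Y_0=0$, define for $k=0,1,2,\dots$
$$\left\{\begin{aligned}X_{k+1}&=A^TY_kA+Q,\qquad N_k=R+RX_{k+1}R,\\ D_k&=(I-Y_kR)X_{k+1}(I-RY_k)+Y_kRY_k-Y_k,\\ Y_{k+1}&=Y_k+\alpha_kD_k,\qquad\alpha_k=\frac2{1+\sqrt{1+4\operatorname{tr}(N_kD_k)}}.\end{aligned}\right.\tag{4.1}$$
Given $A$, $R$ and $Q$, each step uses a fixed number of matrix products and sums. No inversion, factorization or linear solve occurs.

The matrix $Y_k+D_k$ is the Joseph form of the covariance update in Kalman filtering [3], which overestimates $\mathcal Y(X_{k+1})$. The step length $\alpha_k$ is chosen to turn it into an underestimate.

**Theorem 4.1.** *Let $(A,B)$ be stabilizable and $(A,C)$ detectable. Then* (4.1) *is well defined, and the following hold.*

(i) *$Q=X_1\preceq X_2\preceq\dots\preceq X_\star$ and $X_k\to X_\star$.*

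(ii) *If $Q\succ0$, put $\beta=\lambda_n(X_\star^{-1/2}QX_\star^{-1/2})$. Then*
$$X_\star-X_{k+1}\preceq\Big(1-\frac\beta{1+\operatorname{tr}(RX_\star)}\Big)^k(X_\star-Q),\qquad k=0,1,2,\dots.$$

(iii) *$\displaystyle\limsup_{k\to\infty}\|X_\star-X_k\|_2^{1/k}\le\rho\big((I+RX_\star)^{-1}A\big)^2$.*

*Proof.* Put $\widehat Y_k=\mathcal Y(X_{k+1})$, $E_k=\widehat Y_k-Y_k$ and $Y_\star=\mathcal Y(X_\star)$. From $(I+X_{k+1}R)\widehat Y_k=X_{k+1}$ we get
$$N_k\widehat Y_k=RX_{k+1},\qquad\widehat Y_kN_k\widehat Y_k=X_{k+1}-\widehat Y_k.$$
Expanding then shows that $D_k=E_k+E_kN_kE_k$.

(i) We prove by induction that $0\preceq Y_k\preceq Y_\star$ and $E_k\succeq0$. This is clear for $k=0$. Assume it for $k$, and put $T=E_k^{1/2}N_kE_k^{1/2}\succeq0$. Then
$$D_k=E_k^{1/2}(I+T)E_k^{1/2},\qquad\operatorname{tr}(N_kD_k)=\operatorname{tr}(T+T^2)\ge0.$$
The number $e=1/\alpha_k-1$ is the nonnegative root of $e+e^2=\operatorname{tr}(T+T^2)$. Hence $\|T\|_2\le e\le\operatorname{tr}T$. In particular $\alpha_kI\preceq\alpha_k(I+T)\preceq I$, so
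$$Y_k+\alpha_kE_k\preceq Y_{k+1}\preceq\widehat Y_k.\tag{4.2}$$
Since $Y_k\preceq Y_\star$, we have $X_{k+1}\preceq X_\star$, and thus $Y_{k+1}\preceq Y_\star$. Since $Y_{k+1}\succeq Y_k$, we have $X_{k+2}\succeq X_{k+1}$, and thus $\widehat Y_{k+1}\succeq\widehat Y_k\succeq Y_{k+1}$. This completes the induction.

Moreover, $\operatorname{tr}T=\operatorname{tr}(N_kE_k)\le\operatorname{tr}\big((R+RX_\star R)Y_\star\big)=\operatorname{tr}(RX_\star)$. Therefore
$$\frac1{1+\operatorname{tr}(RX_\star)}\le\alpha_k\le1.\tag{4.3}$$
The bounded monotone sequence $Y_k$ converges, so $E_k\to0$ by (4.2) and (4.3). The limit of $X_k$ is thus a positive semidefinite solution of (1.1), and it equals $X_\star$. It also follows that $\alpha_k\to1$.

(ii) Put $\Delta_k=Y_\star-Y_k$. Then $X_\star-X_{k+1}=A^T\Delta_kA$, and (4.2) gives
$$\Delta_{k+1}\preceq(1-\alpha_k)\Delta_k+\alpha_k(Y_\star-\widehat Y_k).\tag{4.4}$$
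Suppose that $\Delta_k\preceq\theta Y_\star$ with $0\le\theta\le1$. Then
$$X_\star-X_{k+1}\preceq\theta(X_\star-Q)\preceq\theta(1-\beta)X_\star.$$
For $0\le s\le1$ we have $\mathcal Y(sX_\star)=s(X_\star^{-1}+sR)^{-1}\succeq sY_\star$. Hence $Y_\star-\widehat Y_k\preceq\theta(1-\beta)Y_\star$, and (4.4) gives $\Delta_{k+1}\preceq\theta(1-\alpha_k\beta)Y_\star$. Since $\Delta_0=Y_\star$, assertion (ii) follows from (4.3) by induction.

(iii) Put $S=(I+RX_\star)^{-1}$ and $H=X_\star-X_{k+1}\succeq0$. As in the proof of [4, Theorem 3.1],
$$Y_\star-\widehat Y_k=(I+X_{k+1}R)^{-1}HS=S^T\big(H+HR(I+X_{k+1}R)^{-1}H\big)S.$$
Since $0\preceq R(I+X_{k+1}R)^{-1}\preceq R$, the right side is at most $(1+\|R\|_2\|H\|_2)S^THS$.

Fix $\varepsilon>0$. By (i) and (4.4), for all large $k$,
$$0\preceq\Delta_{k+1}\preceq\mathcal L(\Delta_k),\qquad\mathcal L(W):=\varepsilon W+(1+\varepsilon)(AS)^TW(AS).$$
The linear map $\mathcal L$ preserves order, and its spectral radius is at most $\varepsilon+(1+\varepsilon)\rho(AS)^2$. This number therefore bounds $\limsup\|\Delta_k\|_2^{1/k}$. Letting $\varepsilon\to0$ and using $\rho(AS)=\rho(SA)$ proves (iii). □

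Parts (i) and (iii) give for $X_k$ the conclusions of [4, Theorem 4.1(i), (iii)], without any inversion and without assuming $Q\succ0$. The bound in (ii) needs no smallness condition on the initial error.

## 5. Numerical Examples

The values of $M_k$ below follow from closed formulas. Decimals are rounded.

**Example 5.1.** For [4, Example 5.1] the data are $\sigma=(\frac12,0)$, $r=(0,\frac14)$ and $q=(1,0)$, and $\operatorname{tr}X_\star=1.25$. The bound (1.2) on the trace is $1.59$. Corollary 3.2 gives $4/3$, which is attained by the diagonal equation with the same data.

Although $Q$ is singular, iteration (4.1) needs no regularization. It gives $\alpha_0=1$, $Y_1=Q$ and $X_2=X_\star$.

**Example 5.2.** For [4, Example 5.2] we have
$$(\sigma_1^2,\sigma_2^2,\sigma_3^2)=(0.53443,\ 0.08229,\ 0.00327),\qquad r=(0,0,2),\qquad q=(4,2,1).$$
Corollary 3.1(ii) applies and gives the following values.

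| $k$ | 1 | 2 | 3 |
|---|---|---|---|
| bound (1.2) | 8.59 | 12.89 | 22.36 |
| $M_k$ | 8.59 | 10.77 | 11.77 |

The first row is evaluated from (1.2). The trace bound printed in [4] is $59.28$.

**Example 5.3.** The diagonal equation need not be extremal. Let $\sigma=r=(1,1)$ and $q=(\frac85,0)$, so that $f_1=f_2=f$ with $f(\xi)=\xi/(1+\xi)$. The diagonal equation has $\operatorname{tr}X_\star=2.30$. On the other hand,
$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad R=I,\quad Q=\operatorname{diag}\big(\tfrac85,0\big)\qquad\text{give}\qquad X_\star=\operatorname{diag}\big(2,\tfrac23\big).$$

By the trace identity and Weyl's inequality $x_2\le z_1+q_2$, each $x\in\mathcal K$ satisfies
$$x_1+x_2\le\tfrac85+f(x_1)+f(x_2),\qquad x_2\le f(x_1).$$
Put $a=x_1-2$ and $b=x_2-\frac23$. Bounding $f$ by its tangents at $2$ and $\frac23$ gives $\frac89a+\frac{16}{25}b\le0$ and $b-\frac19a\le0$. Multiplying these by $\frac{125}{108}$ and $\frac7{27}$ and adding, we get $a+b\le0$. Hence $M_2=8/3$.

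## 6. Concluding Remarks

When $\sigma_1(A)<1$ or $R\succ0$, Theorem 2.1 gives the least upper bound, in terms of the spectral data, for each partial sum of eigenvalues of the maximal solution. A smaller bound must use further information about the equation. If $\sigma_1(A)\ge1$ and $Q$ is singular, the extremal equation may fail to be detectable.

We do not claim that the product bounds of Corollary 2.1 are sharp, and we have not treated lower bounds. The exact extrema in these two problems are natural next questions.

Iteration (4.1) supplies the monotone inversion-free scheme asked for in [4], using a damped Joseph update in place of a second Schulz step. Its guaranteed convergence is linear. When inversions are acceptable, doubling algorithms [17] offer quadratic convergence.
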